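\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gap}{\mathfrak{R}_{GAP}}
\newcommand{\SSP}{\mathfrak{R}_{SSP}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\title{Minimax Regret for Online Zero-Sum Stochastic Games\\ with Nonstationary Costs and Full Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

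\begin{document}
\maketitle

\begin{abstract}
Zero-sum stochastic games with changing costs are a main motivation for online saddle-point optimization. We study finite games with known transitions and $A$ actions per player. In each of $T$ rounds one algorithm picks a policy for each player and then sees the cost function. We bound the minimax sum of the two players' regrets against history-dependent policies, in the worst case over games with any number of states. For horizon $H$ it is $\min\{T,\sqrt{T(\ln A)^H}\}$, up to a factor $2^{O(H)}$. For discount factor $\gamma$ it is of order $\sqrt T$ if $\gamma^2\ln A<1/10$, and polynomially larger if $\gamma^2\ln A\ge 8$. For fixed $\gamma$ and $A\to\infty$, its exponent in $T$ is $1-(1+o(1))\ln(1/\gamma)/\ln\ln A$. For no $\gamma$ and $c>0$ can the regret be bounded by $T^{1-c}$ times a polynomial in the numbers of states and actions. In contrast, for horizon $H$ the cumulative payoff can be kept within $\sqrt{2H^3T\ln A}$ of the value of the summed game, and for large $T$ this is optimal up to a constant.
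\end{abstract}

\section{Introduction}
In online saddle-point optimization, a decision-maker picks a pair $(x_t,y_t)$ in each round $t=1,\dots,T$ and then learns a payoff function $f_t$. The first player wants the payoff small and the second wants it large. Two static notions of regret are in use. The first adds up the regrets of the two players against their best fixed decisions:
\begin{equation}\label{eq:introgap}
\max_y\sum_{t=1}^Tf_t(x_t,y)-\min_x\sum_{t=1}^Tf_t(x,y_t).
\end{equation}
The second compares the cumulative payoff with the value of the summed game:
\begin{equation}\label{eq:introssp}
\Big|\sum_{t=1}^Tf_t(x_t,y_t)-\min_x\max_y\sum_{t=1}^Tf_t(x,y)\Big|.
\end{equation}
We call \eqref{eq:introgap} the gap regret and \eqref{eq:introssp} the static saddle-point regret. For Lipschitz convex-concave functions on bounded sets, either one can be made $\tilde{\mathcal O}(\sqrt T)$ \cite{HK19,RWX18}. This paper studies both when the decisions are policies in a stochastic game whose costs change from round to round.

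\subsection{Motivating Example}
Roy, Chen, Balasubramanian and Mohapatra \cite{RCBM19} present online two-player zero-sum stochastic games as the main application of nonstationary saddle-point optimization. The transition kernel is known, the cost $c_t$ varies with time, and one seeks policies with small regret. They suggest that logistic policies make the payoff strongly convex and strongly concave, so that their bounds might apply. However, with one state and two actions the payoff can be a sigmoid function of the parameter, which is not convex. So the question of what regret is achievable needs a different approach. We take $f_t$ to be the expected total cost of one play of the game under $c_t$.

Two special cases suggest that the answer should be benign. If one player is absent, we have an online Markov decision process, where the regret is $\sqrt T$ times a polynomial in the size of the problem \cite{EKM09,ZN13}. If the costs are fixed and known, playing an equilibrium gives zero gap regret.

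The general case is different. A player who adapts to changing costs reveals, through its actions, which round it is. A fixed policy of the opponent can read this information and behave like a policy that changes over time. Informally, we show that each step of the game multiplies the number of periods that can be told apart by about $\ln A$. No algorithm avoids this loss, and coordinated players need not lose more.

\subsection{Related Work}
\textbf{Online Saddle-Point Optimization:} The gap regret is studied in \cite{HK19}. The static saddle-point regret is due to \cite{RWX18} and is analyzed further in \cite{RAWX19,RCBM19}. Other criteria for time-varying games appear in \cite{ZZLZ22,VB26}. Our Algorithm~\ref{alg:vi} adapts the regularized follow-the-leader scheme of \cite{RAWX19} to stochastic games.

\medskip\noindent\textbf{Learning in Stochastic Games:} With fixed rewards, one player can compete with the value of the game \cite{WHL17} and with refinements of it \cite{LLRZ26}. Competing with the best policy in hindsight against an arbitrary opponent can take exponentially many rounds \cite{LWJ22}. That bound does not apply when the algorithm controls both players. For that case, \cite{FGK23,AKSZ23} prove hardness results in fixed general-sum games. Our lower bounds hold in zero-sum games with full information and unlimited computation. We borrow from \cite{FGK23} the idea of a deviating policy that infers the round from the opponent's actions. Arranging the rounds as the leaves of a tree is familiar from lower bounds for swap regret \cite{DDFG24,PR24}.

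\medskip\noindent\textbf{Regularizers for Sequential Games:} The payoff is bilinear in the sequence form \cite{vS96}, so each player can run mirror descent with a dilated regularizer \cite{HGPS10}. For payoffs in $[0,1]$ this gives regret $\mathcal O(\sqrt{T\ln|\mathcal V|})$, where $\mathcal V$ is the set of reduced pure strategies, and this is nearly optimal for a single player facing arbitrary losses \cite{FLLK22,FKF24}. In our setting $\ln|\mathcal V|\ge A^{H-1}\ln A$. We replace this quantity by $(10\ln A)^H$ by coupling the two players.

Coupled regularizers, and their analysis through an inequality on triangles, come from Sherman's area convexity \cite{She17}; see also \cite{JT23}. His regularizer for box-simplex games resembles a two-step version of ours. Regularizers weighted by the reach probabilities of both players appear in \cite{LFO24}, where they are convex in each player separately. Our outer loop is dual extrapolation \cite{Nes07,She17}, with the previous cost used as a prediction as in \cite{CYL12,RS13}.

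\subsection{Our Contributions}
All results are for finite games with known transitions, full information about past costs, and one algorithm controlling both players. Policies may depend on the history of the current play. Unless a state count is given, minimax statements take the worst case over all finite state spaces.
\begin{enumerate}
\item For horizon $H$, the minimax gap regret is $\min\{T,\sqrt{T(\ln A)^H}\}$ up to a factor $2^{O(H)}$ (Theorem~\ref{th:finite}). This is tight in $T$ and $A$ for every fixed $H$.
\item The upper bound comes from an extragradient method that needs no knowledge of $T$ or of the variation $W_T$ of the costs. Its gap regret is $\mathcal O(\Lambda^H+\sqrt{\Lambda^HW_T})$ with $\Lambda=10\ln A$ (Theorem~\ref{th:eg}).
\item For discount factor $\gamma$, the $\sqrt T$ rate is lost once $\gamma^2\ln A$ exceeds a constant. For fixed $\gamma$ and $A\to\infty$ the exponent of $T$ is $1-(1+o(1))\ln(1/\gamma)/\ln\ln A$ (Theorem~\ref{th:disc} and Corollary~\ref{cor:disc}).
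\item For every $\gamma\in(0,1]$ and $\zeta>0$, gap regret $T^{1-\zeta}$ is unavoidable, for infinitely many $T$, in games with $\mathcal O(\log T)$ states and at most $T^\zeta$ actions (Theorem~\ref{th:few}).
\item For horizon $H$ and $T\ge H\log_2A$, the minimax static saddle-point regret is $\Theta(\sqrt{H^3T\ln A})$. It is $\mathcal O(\sqrt T)$ for every fixed $\gamma<1$ and $A$ (Theorem~\ref{th:ssp}).
\end{enumerate}

\subsection{Preliminaries}
\noindent\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. Entropy and relative entropy, in natural logarithms, are $\Ent$ and $\KL$. Throughout, $\Lambda:=10\ln A$.

\begin{assumption}[Game]\label{as:game}
The game has a finite state space $\cS$, an initial distribution, and a transition kernel $\mathcal P(\cdot\mid s,a,b)$. The players choose $a,b\in[A]$ simultaneously, where $A\ge2$. Either $\gamma=1$ and $H<\infty$ (finite horizon), or $\gamma\in(0,1)$ and $H=\infty$ (discounted). We put $\Gamma:=\sum_{h=1}^H\gamma^{h-1}$.
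\end{assumption}
A history of length $h$ is $v=(s_1,a_1,b_1,\dots,s_h)$. Policies $\pi$ and $\nu$ of the two players map histories to distributions on $[A]$. A policy is Markov if it depends only on $h$ and $s_h$. A cost function $c_t:\cS\times[A]^2\to[-1,1]$ defines
\[
f_t(\pi,\nu):=\E_{\pi,\nu}\sum_{h=1}^H\gamma^{h-1}c_t(s_h,a_h,b_h).
\]
\begin{assumption}[Feedback]\label{as:feedback}
The costs $c_1,\dots,c_T$ are fixed in advance. The algorithm knows the game and $T$. It chooses $(\pi_t,\nu_t)$ from $c_1,\dots,c_{t-1}$ and a random seed.
\end{assumption}
Both assumptions are in force throughout. We measure nonstationarity as in \cite{RCBM19}, but at the level of costs.
\begin{definition}[Cost Variation]
With $c_0:=0$, let $\delta_t:=\|c_t-c_{t-1}\|_\infty$, $W_T:=\sum_{t\le T}\delta_t$ and $Q_T:=\sum_{t\le T}\delta_t^2$. Thus $Q_T\le2W_T\le4T$.
\end{definition}

For finite $H$ we use the sequence form \cite{vS96}. Let $x(v)$ be the product of the probabilities that $\pi$ gives to the first player's actions in $v$, and let $x(v,a):=x(v)\pi(a\mid v)$. Define $y$ from $\nu$ in the same way. These vectors range over polytopes $\cX$ and $\cY$, and we write $z=(x,y)\in\cZ:=\cX\times\cY$. Let $\mu(v)$ be the product of the initial and transition probabilities in $v$. Let $\Omega_h$ be the set of triples $\omega=(v,a,b)$ with $v$ of length $h$, and put $\mu(\omega)=\mu(v)$, $x(\omega)=x(v,a)$ and $y(\omega)=y(v,b)$. The probability of $\omega$ is $\mu(\omega)x(\omega)y(\omega)$, so
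\begin{equation}\label{eq:mass}
\sum_{\omega\in\Omega_h}\mu(\omega)x(\omega)y(\omega)=1\qquad\text{for all }x\in\cX,\ y\in\cY.
\end{equation}

\section{Algorithms for Online Zero-Sum Stochastic Games}
We first construct the regularizer and then state the two algorithms. In Sections~\ref{sec:reg} and~\ref{sec:eg} the horizon is finite.

\subsection{A Jointly Convex Regularizer}\label{sec:reg}
Let $\ell:=\ln A$. For a distribution $u$ on $[A]$, define
\[
\psi(u):=\ell\exp\big(1-\Ent(u)/\ell\big)\in[\ell,e\ell].
\]
With $v_h$ the random history of length $h$, set
\[
S_h(z):=\E_{\pi,\nu}\big[\psi(\pi(\cdot\mid v_h))+\psi(\nu(\cdot\mid v_h))\big],\qquad R_h:=\sum_{j=1}^h\Lambda^{h-j}S_j.
\]
For $z\in\cZ$ with positive coordinates and any vector $\dot z=(\dot x,\dot y)$, define the seminorm
\[
\|\dot z\|_{z,h}^2:=\sum_{\omega\in\Omega_h}\mu(\omega)\left[\frac{y(\omega)}{x(\omega)}\dot x(\omega)^2+\frac{x(\omega)}{y(\omega)}\dot y(\omega)^2\right].
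\]
The next lemma shows that $R_h$ is convex in both players together.

\begin{lemma}\label{lm:hess}
The function $R_h$ is continuous on $\cZ$ and $0\le R_h\le\Lambda^h$. If $z\in\cZ$ has positive coordinates and $\dot z\in\cZ-\cZ$, then the second derivative of $R_h$ at $z$ in the direction $\dot z$ is at least $\|\dot z\|_{z,h}^2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:hess}]
The term of $S_h$ for a history $v$ is $\mu(v)x(v)y(v)$ times a bounded function that is continuous where $x(v)y(v)>0$. This gives continuity. Since $\ell\ge\ln2$, we have $1+3e\ell\le\Lambda$. Hence $0\le S_j\le\Lambda-1$ and $0\le R_h\le\Lambda^h-1$.

Fix a history $v$ of length $h$. Abbreviate $x=x(v)$, $y=y(v)$, $\pi=\pi(\cdot\mid v)$ and $\psi=\psi(\pi)$. Dots and primes denote derivatives along $\dot z$. Put
\[
g_x=\frac{\dot x}{x},\qquad g_y=\frac{\dot y}{y},\qquad g_\psi=\frac{\dot\psi}{\psi},\qquad I_x=\sum_a\frac{\dot\pi_a^2}{\pi_a},
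\]
and define $I_y$ likewise from $\nu$. Both $x$ and $x\pi$ are affine along the line, so $2\dot x\dot\pi+x\ddot\pi=0$. Therefore
\[
(x\psi)''=x\,\nabla^2\psi(\pi)[\dot\pi,\dot\pi]=x\Big(\frac\psi\ell I_x+\psi g_\psi^2\Big).
\]
As $y$ is also affine,
\[
(xy\psi)''=xy\Big[\frac\psi\ell I_x+\psi\big(g_\psi^2+2g_yg_\psi+2g_xg_y\big)\Big]\ge xy\big[I_x-e\ell\,(g_y^2+2|g_xg_y|)\big].
\]
Adding the same bound for the second player and summing over $v$ gives
\begin{equation}\label{eq:S}
S_h''\ge\sum_v\mu(v)\,xy\,\big[I_x+I_y-3e\ell\,(g_x^2+g_y^2)\big].
\end{equation}
Let $N_h=\|\dot z\|_{z,h}^2$ and $N_0=0$. From $\dot x(v,a)=x(\dot\pi_a+g_x\pi_a)$ and $\sum_a\dot\pi_a=0$ we get $\sum_a\dot x(v,a)^2/x(v,a)=x(I_x+g_x^2)$. Hence
\[
N_h=\sum_v\mu(v)\,xy\,(I_x+I_y+g_x^2+g_y^2),\qquad N_{h-1}=\sum_v\mu(v)\,xy\,(g_x^2+g_y^2),
\]
where the second identity follows by summing over the last state of $v$. So \eqref{eq:S} gives $S_h''\ge N_h-\Lambda N_{h-1}$. The sum defining $R_h$ now telescopes to $R_h''\ge N_h$.
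\end{proof}

\begin{remark}
The exponential in $\psi$ supplies the term $\psi g_\psi^2$, which absorbs the cross term $2\psi g_yg_\psi$. With the plain entropy, the same argument would need $\Lambda$ of order $(\ln A)^2$ and would not match our lower bound.
\end{remark}

For $c:\Omega_h\to\mathbb R$, define the antisymmetric bilinear form
\[
B^c(z,z'):=\sum_{\omega\in\Omega_h}\mu(\omega)c(\omega)\big[x'(\omega)y(\omega)-x(\omega)y'(\omega)\big].
\]
\begin{lemma}\label{lm:tri}
Let $z_1,z_2,z_3\in\cZ$ have mean $\bar z$, and let $J_h:=\sum_iR_h(z_i)-3R_h(\bar z)$. Then $J_h\ge0$, and for every $c:\Omega_h\to[-1,1]$,
\[
|B^c(z_2-z_1,z_3-z_2)|\le\tfrac{27}2J_h,\qquad|B^c(z_2,z_3-z_2)|\le13\sqrt{J_h}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:tri}]
By continuity we may assume that all coordinates are positive. Write $\|\cdot\|=\|\cdot\|_{\bar z,h}$. For $\theta\in[0,1]$, the point $z^\theta=\bar z+\theta(z_i-\bar z)$ satisfies $(1-\theta)\bar z\le z^\theta\le3\bar z$ in each coordinate. Hence $\|\cdot\|_{z^\theta,h}^2\ge\frac{1-\theta}3\|\cdot\|^2$. Expand each $R_h(z_i)$ around $\bar z$. The first-order terms cancel, and Lemma~\ref{lm:hess} gives
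\[
J_h\ge\int_0^1\frac{(1-\theta)^2}3\,d\theta\ \sum_i\|z_i-\bar z\|^2=\frac1{27}\sum_{i<j}\|z_i-z_j\|^2.
\]
By the Cauchy--Schwarz inequality, $|B^c(d,d')|\le\|d\|\,\|d'\|$ for all vectors $d,d'$. This proves the first claim. For the second, $z_2\le3\bar z$ and \eqref{eq:mass} give $\|z_2\|^2\le6$, and $6\cdot27\le13^2$.
\end{proof}

\subsection{Extragradient Algorithm}\label{sec:eg}
For later use in discounted games, we allow slightly more general payoffs:
\begin{equation}\label{eq:general}
f_t(x,y)=\sum_{h=1}^H\beta_h\sum_{\omega\in\Omega_h}\mu(\omega)c_{t,h}(\omega)x(\omega)y(\omega),
\end{equation}
with known weights $\beta_h\ge0$ and costs $c_{t,h}:\Omega_h\to[-1,1]$. Here $c_{0,h}=0$ and $\delta_t=\max_h\|c_{t,h}-c_{t-1,h}\|_\infty$. A finite-horizon game is the case $\beta_h=1$. Put
\[
B_t(z,z'):=f_t(x',y)-f_t(x,y')=\sum_h\beta_hB^{c_{t,h}}(z,z').
\]
The linear function $B_t(z,\cdot)$ is the gradient field $(\nabla_xf_t,-\nabla_yf_t)$ at $z$. Each round of Algorithm~\ref{alg:eg} solves two convex programs over $\cZ$. Their size is polynomial in $|\cS|$ and $A$ for fixed $H$.

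\begin{algorithm}[ht]
\caption{Coupled Extragradient Method}\label{alg:eg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State \textbf{Set} $\lambda_{t,h}=54+18\sqrt{(4+Q_{t-1})/\Lambda^h}$ for $h\in[H]$
\State \textbf{Set} $\Psi_t(z)=\sum_{i<t}B_i(z_i,z)+\sum_h\beta_h\lambda_{t,h}R_h(z)$
\State \textbf{Choose} $\tilde z_t\in\argmin_{z\in\cZ}\Psi_t(z)$
\State \textbf{Play} $z_t\in\argmin_{z\in\cZ}\{\Psi_t(z)+2B_{t-1}(\tilde z_t,z)\}$ and observe the costs of round $t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regularized Value Iteration}
For the static saddle-point regret we solve the summed game with an entropy term. Given a cumulative cost $C$ and $\eta>0$, consider the regularized form of Shapley's equations \cite{Sha53}:
\begin{equation}\label{eq:shapley}
U_h(s)=\min_u\max_{u'}\Big\{\sum_{a,b}u_au'_b\Big[C(s,a,b)+\gamma\sum_{s'}\mathcal P(s'\mid s,a,b)U_{h+1}(s')\Big]+\frac{\Ent(u')-\Ent(u)}\eta\Big\}.
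\end{equation}
Here $u$ and $u'$ range over distributions on $[A]$. For finite $H$ we set $U_{H+1}=0$. For $H=\infty$ the right side is a $\gamma$-contraction in the supremum norm, and every $U_h$ is its fixed point.

\begin{algorithm}[ht]
\caption{Regularized Value Iteration on the Summed Game}\label{alg:vi}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State \textbf{Solve} \eqref{eq:shapley} with $C=\sum_{i<t}c_i$
\State \textbf{Play} the Markov policies $(\pi_t,\nu_t)$ formed by the saddle points in \eqref{eq:shapley}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Gap Regret Bounds for Finite-Horizon Games}
\begin{definition}\label{def:gap}
The gap regret is
\[
\Gap:=\E\Big[\sup_\nu\sum_{t=1}^Tf_t(\pi_t,\nu)-\inf_\pi\sum_{t=1}^Tf_t(\pi,\nu_t)\Big],
\]
where the expectation is over the seed. Its minimax value is the supremum over games with $A$ actions, of the infimum over algorithms, of the supremum over cost sequences. We denote this value by $\MM_T(H,A)$ for horizon $H$, and by $\MM_T^\gamma(A)$ for discount factor $\gamma$.
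\end{definition}

\begin{theorem}\label{th:finite}
For all $T,H\ge1$ and $A\ge2$,
\[
\frac{4^{-H}}6\ \le\ \frac{\MM_T(H,A)}{\min\{T,\sqrt{T(\ln A)^H}\}}\ \le\ 200\cdot4^H.
\]
The lower bound also holds if $\pi$ and $\nu$ in Definition~\ref{def:gap} are restricted to Markov policies.
\end{theorem}

\begin{remark}
The gap regret is the sum of the two individual regrets. So each of our lower bounds, divided by two, applies to the larger individual regret. Our upper bounds control only the sum.
\end{remark}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. We combine them at the end of the section.

\subsection{Gap Regret Bounds for the Extragradient Method}\label{sec:upper}
\begin{theorem}\label{th:eg}
For payoffs of the form \eqref{eq:general}, Algorithm~\ref{alg:eg} satisfies, for every $T$,
\begin{equation}\label{eq:egbound}
\Gap\le\sum_{h=1}^H\beta_h\Big(68\Lambda^h+37\sqrt{\Lambda^hQ_T}\Big).
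\end{equation}
In particular, in a finite-horizon game, $\Gap\le80\Lambda^H+60\sqrt{\Lambda^HQ_T}\le80\Lambda^H+85\sqrt{\Lambda^HW_T}$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:eg}]
Let $M_t=\min_\cZ\Psi_t=\Psi_t(\tilde z_t)$, and let $u_t$ minimize $\Psi_t+B_t(z_t,\cdot)$ over $\cZ$. Since $R_h\ge0$ and $\lambda_{t,h}$ is nondecreasing in $t$,
\[
M_{t+1}\ge\Psi_t(u_t)+B_t(z_t,u_t).
\]
Since $B_t(z_t,z_t)=0$,
\[
B_t(z_t,u_t)=B_{t-1}(\tilde z_t,u_t-z_t)+B_{t-1}(z_t-\tilde z_t,u_t-z_t)+(B_t-B_{t-1})(z_t,u_t-z_t).
\]
By the choice of $z_t$, the first term is at least $\frac12(\Psi_t(z_t)-\Psi_t(u_t))$. We bound the other two by Lemma~\ref{lm:tri}, applied to the triple $(\tilde z_t,z_t,u_t)$ with mean $\bar z$. The linear part of $\Psi_t$ cancels in a Jensen gap, so
\[
\Psi_t(u_t)+\Psi_t(z_t)-2M_t\ge\Psi_t(u_t)+\Psi_t(z_t)+\Psi_t(\tilde z_t)-3\Psi_t(\bar z)=\sum_h\beta_h\lambda_{t,h}J_h.
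\]
Combining these facts and using $\lambda_{t,h}\ge54$, we get
\[
M_{t+1}-M_t\ge\sum_h\beta_h\Big[\frac{\lambda_{t,h}-27}2J_h-13\delta_t\sqrt{J_h}\Big]\ge-169\sum_h\frac{\beta_h\delta_t^2}{\lambda_{t,h}}.
\]
We have $M_1\ge0$ and $\Gap=-\min_z\sum_{t\le T}B_t(z_t,z)$. Lemma~\ref{lm:hess} then gives $M_{T+1}\le-\Gap+\sum_h\beta_h\lambda_{T+1,h}\Lambda^h$. Hence
\[
\Gap\le\sum_h\beta_h\Big[\lambda_{T+1,h}\Lambda^h+169\sum_{t=1}^T\frac{\delta_t^2}{\lambda_{t,h}}\Big].
\]
As $\sqrt\Lambda>2.63$, the first term in the bracket is at most $68\Lambda^h+18\sqrt{\Lambda^hQ_T}$. As $4+Q_{t-1}\ge Q_t$, we have $\sum_t\delta_t^2/\sqrt{4+Q_{t-1}}\le2\sqrt{Q_T}$, so the second term is at most $19\sqrt{\Lambda^hQ_T}$. This proves \eqref{eq:egbound}. The last claim follows by summing two geometric series.
\end{proof}

\subsection{Lower Bounds for Arbitrary Algorithms}\label{sec:lower}
We outline the construction first. The costs disclose a password one block at a time, and penalize a player who does not repeat the disclosed part. A fixed policy, chosen in hindsight, knows the whole password. By counting how many blocks its opponent gets right, it learns one digit of the current time. That digit tells it which password is in use at the next level, where it learns another digit. At the last level it knows the time well enough to win a bet that is fair for any online algorithm.

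\medskip\noindent\textbf{Rounds.} Fix integers $r,m,p\ge1$ with $T\ge m^r$, and put
\[
n=\lfloor T/m^r\rfloor,\qquad N=\lceil\sqrt{2n}\,\rceil\le2\sqrt n,\qquad\epsilon=\frac1{2N}.
\]
Split the first $nm^r$ rounds into consecutive \emph{cells} of $n$ rounds. Label the cells by $\tau\in[m]^r$ in lexicographic order, and write $\tau_{<i}=(\tau_1,\dots,\tau_{i-1})$. Draw the following independently before play begins.
\begin{itemize}
\item For each $1\le i<r$ and $\sigma\in[m]^{i-1}$, a uniform \emph{password} $w(\sigma)$, made of $m$ blocks of $p$ bits.
\item For each cell $\tau$, a simple symmetric random walk from $0$, stopped at $\pm N$. Let $\chi(\tau)\in\{\pm1\}$ be the sign of its endpoint.
\end{itemize}
Suppose that round $t$ is the $j$th round of its cell. It is \emph{active} if the walk of that cell makes a $j$th step, and then $\xi_t\in\{\pm1\}$ is that step. All other rounds have zero cost. By Kolmogorov's inequality, each round of a cell is active with probability at least $1-n/N^2\ge1/2$.

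\medskip\noindent\textbf{Charges.} A play has $r$ \emph{levels}. At each level both players spell a word of $mp$ bits, simultaneously and from left to right, over one or more steps. In an active round of cell $\tau$, a word at level $i<r$ is \emph{correct} if its first $\tau_i$ blocks agree with those of $w(\tau_{<i})$. We say that these password blocks are \emph{checked} in cell $\tau$. The \emph{penalty} at level $i<r$ is
\[
d_i\big(\mathbf 1\{\text{player 1's word is incorrect}\}-\mathbf 1\{\text{player 2's word is incorrect}\}\big),
\]
with stakes $d_i>0$ chosen below. The \emph{bet} at level $r$ is $\xi_t(b-a)/2$, where $a,b\in\{\pm1\}$ are the $\tau_r$th bits of the words of players 1 and 2.

\medskip\noindent\textbf{The comparator.} The following policy does not depend on $t$ and can take either role. It builds an estimate $\hat\tau$ during the play. At level $i<r$ it spells $w(\hat\tau_{<i})$. It then sets $\hat\tau_i$ to the number of leading blocks on which the two words agree, or to $1$ if that number is zero. At level $r$ its $j$th bit is $\chi(\hat\tau_{<r},j)$ for $j\in[m]$, and its other bits are fixed.

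The comparator is \emph{synchronized} at level $i$ if $\hat\tau_{<i}=\tau_{<i}$, and \emph{ahead} if $\hat\tau_{<i}$ is lexicographically larger. Its \emph{gain} is the total charge when it plays against $\pi_t$, and minus the total charge when it plays against $\nu_t$. The two cases are symmetric.

For a round $t$ in cell $\tau$, let $\cF_t$ be generated by the seed, the walk steps used in earlier rounds, and the password blocks checked in cells up to and including $\tau$. It determines $(\pi_t,\nu_t)$, whether the round is active, and which words are correct. Given $\cF_t$, the remaining password bits are uniform, and are independent of each other and of the walks.

\begin{lemma}\label{lm:clock}
In an active round, condition on $\cF_t$ and on the play before the level in question.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the comparator is synchronized at level $i<r$. Then its word is correct. Given also that the opponent's word is correct, we have $\hat\tau_i\ge\tau_i$, with strict inequality with probability at most $2^{-p}$.
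\item If the comparator is ahead at level $i<r$, its word is correct with probability at most $2^{-p}$.
\item Its expected gain from the bet is $\epsilon$ if it is synchronized at level $r$, and $0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:clock}]
(a) The comparator spells $w(\tau_{<i})$, so two correct words agree on at least $\tau_i$ leading blocks. Strict inequality requires $\tau_i<m$ and agreement on block $\tau_i+1$. That block has not been checked or spelled before. The opponent chooses its first $\tau_i$ blocks before it sees any bit of that block. It also chooses each bit of block $\tau_i+1$ before it sees the comparator's corresponding bit. So the $p$ bits agree with conditional probability $2^{-p}$.

(b) No block of $w(\hat\tau_{<i})$ has been checked or spelled. Its first block equals that of $w(\tau_{<i})$ with probability $2^{-p}$.

(c) When the opponent chooses its $\tau_r$th bit, nothing it has seen depends on the future of the walk of cell $\tau$. So that bit is conditionally independent of $\xi_t$, which has mean zero. The same holds for the comparator's bit unless it is synchronized, in which case the bit is $\chi(\tau)$. Let $Z$ be the position of the walk before the step $\xi_t$. By optional stopping, the conditional mean of $\chi(\tau)$ given $\xi_t$ is $(Z+\xi_t)/N$. Hence $\xi_t\chi(\tau)/2$ has conditional mean $1/(2N)$.
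\end{proof}

Suppose that the charges are turned into costs so that, in each role and each active round, the comparator's expected discounted gain given $\cF_t$ is at least $\kappa\epsilon$. Averaging over the passwords and walks shows that, for some fixed cost sequence,
\begin{equation}\label{eq:transfer}
\Gap\ge2\kappa\epsilon\cdot\frac{nm^r}2\ge\frac{\kappa\sqrt n\,m^r}4\ge\frac\kappa6\sqrt{Tm^r}.
\end{equation}
The last step uses $n\ge T/(2m^r)$.

\begin{lemma}\label{lm:tree}
Let $r,m\ge1$, $p\ge3$ and $T\ge m^r$. Put $\rho=1-3\cdot2^{-p}$ and $k=\lceil mp/\lfloor\log_2A\rfloor\rceil$, and suppose that $H\ge rk$. There is a game in which every algorithm has, for some cost sequence,
\[
\Gap\ge\tfrac16(\gamma^k\rho)^r\sqrt{Tm^r},
\]
even against Markov policies.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:tree}]
An action spells $\lfloor\log_2A\rfloor$ bits, with surplus actions treated as duplicates and surplus bits ignored. So a level takes $k$ steps. The state records all actions so far, and becomes absorbing with zero cost after $rk$ steps. In this game the comparator is a Markov policy.

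Let $d_i=\epsilon\rho^{r-i}$ for $i\le r$. Each penalty, and the bet, is charged at the last step of its level, but only if all words at earlier levels were correct. A charge at step $h$ is multiplied by $\gamma^{rk-h}$ to form the cost. The costs lie in $[-1,1]$, and the discounted cost of a play is $\gamma^{rk-1}$ times its total charge.

Consider the comparator's conditional expected gain from level $i$ on, when all earlier words were correct. We claim that it is at least $-2d_i$ if the comparator is ahead, and at least $d_i$ if it is synchronized. For $i=r$ this is Lemma~\ref{lm:clock}(c). Assume the claim for $i+1$.

If the comparator is ahead, it loses at most $d_i$ at level $i$ and stays ahead. By Lemma~\ref{lm:clock}(b), charges continue with probability at most $2^{-p}$. So its gain is at least $-d_i-2^{-p}\cdot2d_{i+1}\ge-2d_i$, because $2^{1-p}\le\rho$.

If it is synchronized and the opponent's word is incorrect, it gains $d_i$ and the charges stop. If the opponent's word is correct, Lemma~\ref{lm:clock}(a) shows that its expected gain is at least
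\[
(1-2^{-p})d_{i+1}-2^{-p}\cdot2d_{i+1}=\rho d_{i+1}=d_i.
\]
This proves the claim. The comparator is synchronized at level $1$, so \eqref{eq:transfer} applies with $\kappa=\gamma^{rk-1}\rho^{r-1}$.
\end{proof}

We also record an elementary bound. Charge only $\xi_t(b-a)/2$, at the first step, with independent uniform signs $\xi_t$. The algorithm's actions contribute zero in expectation, so Khintchine's inequality gives, for some cost sequence and for any $H$ and $\gamma$,
\begin{equation}\label{eq:easy}
\Gap\ge\E\Big|\sum_{t\le T}\xi_t\Big|\ge\sqrt{T/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Every algorithm has $\Gap\le2HT$, which is at most $2H\sqrt{\Lambda^HT}$ if $T<\Lambda^H$. If $T\ge\Lambda^H$, Theorem~\ref{th:eg} and $Q_T\le4T$ give $\Gap\le200\sqrt{\Lambda^HT}$. The upper bound follows because $\max\{2H,200\}\cdot10^{H/2}\le200\cdot4^H$.

If $A<8$, then $\ln A<2$ and the lower bound follows from \eqref{eq:easy}. Otherwise apply Lemma~\ref{lm:tree} with $r=H$, $p=3$ and
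\[
m=\min\big\{\lfloor\tfrac13\log_2A\rfloor,\lfloor T^{1/H}\rfloor\big\}\ge\tfrac15\min\{\ln A,T^{1/H}\}.
\]
Then $k=1$ and $\rho=5/8$, and $\rho/\sqrt5\ge1/4$.
\end{proof}

\begin{remark}
Let $2\Lambda^H\le W\le2T$. Run the lower-bound construction for $\lfloor W/2\rfloor$ rounds and set the later costs to zero. Then $W_T\le W$. So the dependence on the variation in Theorem~\ref{th:eg} is also optimal in this range, up to a factor $2^{O(H)}$.
\end{remark}

\section{Gap Regret Bounds for Discounted and Small Games}
\subsection{Discounted Games}
Step $h$ of a discounted game has weight $\gamma^{h-1}$, while its contribution to the regret grows like $(\ln A)^{h/2}$. When the growth dominates, the exponent of $T$ changes. For $g\in(0,1)$ and $L>1$, let
\[
\alpha(g,L):=\max\Big\{\frac12,\ 1-\frac{\ln(1/g)}{\ln L}\Big\}.
\]

\begin{theorem}\label{th:disc}
Let $\gamma\in(0,1)$ and $H=\infty$.
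\begin{enumerate}[label=(\alph*)]
\item For every game and every $W\ge\Lambda$ there is an algorithm such that, whenever $W_T\le W$,
\[
\Gap\le\frac{125}{\gamma(1-\gamma)}\,W^{\alpha(\gamma,\Lambda)}\ln W.
\]
If $\gamma^2\Lambda<1$, it also satisfies $\Gap\le125\sqrt{\Lambda W}/\big((1-\gamma)(1-\gamma\sqrt\Lambda)\big)$.
\item Let $m\ge2$ and $p\ge3$ be integers, and let $\rho$ and $k$ be as in Lemma~\ref{lm:tree}. For all $T\ge m$,
\[
\MM_T^\gamma(A)\ge\frac1{6\sqrt m}\,T^{\alpha(\gamma^k\rho,\,m)}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:disc}
Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of $\ln\MM_T^\gamma(A)/\ln T$ as $T\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma^2\ln A<1/10$, then $\MM_T^\gamma(A)=\Theta(\sqrt T)$. If $\gamma^2\ln A\ge8$, then $\underline\alpha>1/2$.
\item For fixed $\gamma$ and $A\to\infty$, both $\underline\alpha$ and $\overline\alpha$ equal $1-(1+o(1))\ln(1/\gamma)/\ln\ln A$.
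\item We always have $\overline\alpha<1$. For every fixed $A\ge2$, $\underline\alpha\to1$ as $\gamma\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
(a) By Shapley's theorem \cite{Sha53}, the discounted game with cost $c_t$ has a value function $V_t$. It also has stationary policies that guarantee $V_t$ from every state against all policies. Let $q_t=c_t+\gamma\mathcal PV_t$. Then $\|q_t\|_\infty\le1/(1-\gamma)$, and both $\|V_t-V_{t-1}\|_\infty$ and $\|q_t-q_{t-1}\|_\infty$ are at most $\delta_t/(1-\gamma)$.

Put $K=\lfloor\log_\Lambda W\rfloor\ge1$. Define payoffs $\tilde f_t$ of the form \eqref{eq:general} with horizon $K$ by
\[
\beta_h=\gamma^{h-1},\quad c_{t,h}=c_t\quad(h<K),\qquad\beta_K=\frac{\gamma^{K-1}}{1-\gamma},\quad c_{t,K}=(1-\gamma)q_t.
\]
Their variation in round $t$ is at most $\delta_t$. In round $t$ the players follow Algorithm~\ref{alg:eg}, run on these payoffs, for $K$ steps. They then switch to the optimal stationary policies for $c_{t-1}$.

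Against any opponent, the first player's expected discounted cost from step $K+1$ on is at most $\gamma^K$ times
\[
V_{t-1}(s_{K+1})+\frac{\delta_t}{1-\gamma}\le V_t(s_{K+1})+\frac{2\delta_t}{1-\gamma}.
\]
So $f_t(\pi_t,\nu)\le\tilde f_t(\pi_t,\nu)+2\gamma^K\delta_t/(1-\gamma)$ for all $\nu$, and the symmetric bound holds for the second player. Apply \eqref{eq:egbound} with $Q_T\le2W$ and $\Lambda^h\le W$ for $h\le K$. This gives
\[
(1-\gamma)\,\Gap\le121\sum_{h=1}^K\gamma^{h-1}\sqrt{\Lambda^hW}+4\gamma^KW.
\]
Write $\alpha=\alpha(\gamma,\Lambda)$, so that $\gamma\le\Lambda^{\alpha-1}$. Since $\Lambda^K\le W<\Lambda^{K+1}$, we have $\gamma^h\sqrt{\Lambda^hW}\le W^\alpha$ for $h\le K$, and $\gamma^{K+1}W\le W^\alpha$. As $1\le K\le\ln W$, the first bound follows. If $\gamma^2\Lambda<1$, sum the geometric series and use $\gamma^KW\le\gamma^K\sqrt{\Lambda^{K+1}W}\le\sqrt{\Lambda W}$.

(b) Apply Lemma~\ref{lm:tree} with $r=\lfloor\log_mT\rfloor$. Then $m^r\ge T/m$ and $(\gamma^k\rho)^r\ge T^{\ln(\gamma^k\rho)/\ln m}$. When the maximum in $\alpha$ equals $1/2$, use \eqref{eq:easy} instead.
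\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
All upper bounds follow from Theorem~\ref{th:disc}(a) with $W=2T$. The lower bound of order $\sqrt T$ is \eqref{eq:easy}. The remaining lower bounds come from Theorem~\ref{th:disc}(b).

For (a), take $p=3$ and $m=\lfloor\frac13\log_2A\rfloor$. Then $k=1$ and $\gamma^2m>8/(3\ln2)-1>(8/5)^2$, so $(\gamma\rho)^2m>1$.

For (b), take $p=\lceil\ln\ln A\rceil$ and $m=\lfloor(\log_2A)/p\rfloor$. Then $k=1$, $\rho\to1$ and $\ln m\sim\ln\ln A$.

For (c), take $p=3$ and any fixed $m\ge2$. As $\gamma\to1$, the exponent tends to $\alpha(5/8,m)$, which tends to $1$ as $m\to\infty$.
\end{proof}

\subsection{Games with Few States}
The games in Lemma~\ref{lm:tree} record the whole history in the state. In Theorem~\ref{th:disc}(b) their number of states grows polynomially in $T$. One might therefore hope for better rates at the price of a polynomial factor in the size of the game. The next result rules this out.

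\begin{theorem}\label{th:few}
In each of the following games, every algorithm suffers the stated regret on some cost sequence.
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma=1$, $m=\lfloor(\log_2A)/(2H)\rfloor\ge1$ and $T\ge m^H$. In the game whose $H$ states are visited in a fixed order, whatever the players do, $\Gap\ge2^{-H}\sqrt{Tm^H}/12$.
\item Fix $\gamma\in(0,1]$ and $\zeta>0$. For infinitely many $T$ there is a game with at most $1+\log_2T$ states and at most $T^\zeta$ actions, and with $H\le\log_2T$ if $\gamma=1$, in which $\Gap\ge T^{1-\zeta}$.
\end{enumerate}
In particular, for no $\gamma\in(0,1]$ and $c>0$ is there a guarantee $\Gap\le\mathrm{poly}(|\cS|,A,\Gamma)\,T^{1-c}$.
\end{theorem}

\begin{remark}
Here the comparator must depend on the history. For horizon $H$ there are only $A^{|\cS|H}$ deterministic Markov policies, and exponential weights over them has regret $\mathcal O(H\sqrt{T|\cS|H\ln A})$ against that class.
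\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:few}]
We use the construction of Section~\ref{sec:lower} with one step per level. The state no longer records earlier mistakes, so every level that is reached is charged. We will choose stakes $d_1\ge\dots\ge d_{r-1}\ge\epsilon$ and transitions with two properties.
\begin{enumerate}[label=(\roman*)]
\item The play moves on to the next level whenever both players are correct.
\item If $i$ is the first level with $\hat\tau_i\ne\tau_i$, then the penalties at later levels cost the comparator at most $d_i-\epsilon$ in total.
\end{enumerate}
Assume these. The comparator pays no penalty while it is synchronized, and by Lemma~\ref{lm:clock}(c) the conditional mean of its bet is never negative. There are three cases.
\begin{itemize}
\item The opponent is incorrect at a level $i$ where the comparator is synchronized. The comparator gains $d_i$ and, by (ii) and the order of the stakes, later loses at most $d_i-\epsilon$.
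\item Both players are always correct and the comparator stays synchronized. By (i) the bet is reached, and it has conditional mean $\epsilon$.
\item Otherwise, synchronization is lost at a level where the opponent is correct. By Lemma~\ref{lm:clock}(a) this has probability at most $r2^{-p}$. By (ii) the gain from penalties is at least $\epsilon-d_1$.
\end{itemize}
So the comparator's expected gain is at least $\epsilon/2$, provided that $r2^{-p}d_1\le\epsilon/2$. If $r=1$ there are no penalties, and the gain is $\epsilon$.

(a) Take $r=H$, $p=2H$ and $d_i=2^{r-1-i}\epsilon$. Property (i) is trivial, and (ii) holds because $\sum_{i<l<r}d_l=d_i-\epsilon$. Also $r2^{-p}d_1\le H2^{-H}\epsilon\le\epsilon/2$. Multiply all charges by $2^{-H}$ to get costs in $[-1,1]$, and apply \eqref{eq:transfer} with $\kappa=2^{-H}/2$.

(b) Choose an integer $m\ge2$, then $\theta\in(1,2]$, then an integer $j\ge1$, such that
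\[
\frac{\ln(2/\gamma)}{\ln m}<\zeta,\qquad\frac{m\ln\theta}{\ln m}<\zeta,\qquad\theta^{-j}\le1-\frac1\theta.
\]
For large $r$ put
\[
T=m^r,\qquad d_i=\frac{\epsilon\,\theta^{r-i}}{\theta-1}\quad(i\le r),\qquad p=\Big\lceil\log_2\frac{2r\theta^r}{\theta-1}\Big\rceil.
\]
Then $r2^{-p}d_1\le\epsilon/2$.

An action is now a word together with a \emph{tag} in $[m]^j$. At level $i<r$, an action is correct if its word is correct and its tag is $(\tau_{i-j},\dots,\tau_{i-1})$, where $\tau_l=1$ for $l\le0$. The penalty applies to incorrect actions. The comparator forms its tag in the same way from $\hat\tau$. Parts (a) and (c) of Lemma~\ref{lm:clock} hold with the same proofs.

The states are the $r$ levels and an absorbing state with zero cost. If $\gamma=1$ we take $H=r$. From level $i<r$ the play moves to level $i+1$ if the two tags are equal. In all other cases it is absorbed. This rule does not depend on the round, and it gives (i).

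To check (ii), let $i$ be the first level with $\hat\tau_i\ne\tau_i$. The comparator's tag is wrong at each penalty level among $i+1,\dots,i+j$. At such a level it loses only if the opponent is correct. In that case the tags differ and the play is absorbed. So its total loss from later penalties is at most
\[
\max\Big\{d_{i+1},\sum_{i+j<l<r}d_l\Big\}\le d_{i+1}\max\Big\{1,\frac{\theta^{-j}}{1-1/\theta}\Big\}=d_{i+1}\le d_i-\epsilon.
\]

Multiply the charge at step $h$ by $(\theta-1)\theta^{-r}\gamma^{r-h}$ to get costs in $[-1,1]$. By \eqref{eq:transfer} and the definition of $p$,
\[
\Gap\ge\frac{\theta-1}{12}\Big(\frac\gamma2\Big)^rT,\qquad A=m^j2^{mp}\le m^j\Big(\frac{4r}{\theta-1}\Big)^m\theta^{mr}.
\]
By the choice of $m$ and $\theta$, for large $r$ the first quantity is at least $T^{1-\zeta}$ and the second is at most $T^\zeta$. The final claim follows by taking $\zeta$ small in terms of $c$ and the degree of the polynomial.
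\end{proof}

\section{Static Saddle-Point Regret Bounds}
We now turn to the static regret of \cite{RWX18,RCBM19}. Its benchmark does not involve the policies that were played, so the information they reveal about time does no harm.

\begin{definition}
The static saddle-point regret is
\[
\SSP:=\E\Big|\sum_{t=1}^Tf_t(\pi_t,\nu_t)-\min_\pi\max_\nu\sum_{t=1}^Tf_t(\pi,\nu)\Big|.
\]
\end{definition}

\begin{theorem}\label{th:ssp}
\begin{enumerate}[label=(\alph*)]
\item In every finite-horizon or discounted game, Algorithm~\ref{alg:vi} with $\eta=\sqrt{2\ln A/(\Gamma T)}$ satisfies $\SSP\le\sqrt{2\Gamma^3T\ln A}$.
\item Let $\gamma=1$ and $T\ge H\log_2A$. There is a game in which every algorithm has $\SSP\ge\frac18\sqrt{H^3T\ln A}$ for some cost sequence.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:ssp}]
(a) Define $(\pi_{T+1},\nu_{T+1})$ by the same rule as the earlier policies, and let
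\[
\Phi_t(\pi,\nu)=\sum_{i<t}f_i(\pi,\nu)+\frac1\eta\E_{\pi,\nu}\sum_h\gamma^{h-1}\big[\Ent(\nu(\cdot\mid v_h))-\Ent(\pi(\cdot\mid v_h))\big],\qquad\phi_t=\Phi_t(\pi_t,\nu_t).
\]
Fix $u'$ in \eqref{eq:shapley} at its saddle value. The expression in braces is then a linear function of $u$ minus $\Ent(u)/\eta$. So it exceeds its minimum by $1/\eta$ times the relative entropy of $u$ with respect to the minimizer. Telescoping over the steps gives, for every policy $\pi$,
\[
\Phi_t(\pi,\nu_t)-\phi_t=\frac D\eta,\qquad D=\sum_h\gamma^{h-1}k_h,\qquad k_h=\E_{\pi,\nu_t}\KL\big(\pi(\cdot\mid v_h)\,\|\,\pi_t(\cdot\mid v_h)\big).
\]
The analogous identity holds for the second player, so $(\pi_t,\nu_t)$ is a saddle point of $\Phi_t$.

The laws of the first $h$ steps under $(\pi,\nu_t)$ and $(\pi_t,\nu_t)$ have relative entropy $k_1+\dots+k_h$. By the inequalities of Pinsker and Cauchy--Schwarz,
\[
|f_t(\pi,\nu_t)-f_t(\pi_t,\nu_t)|\le\sum_h\gamma^{h-1}\sqrt{2(k_1+\dots+k_h)}\le\Gamma\sqrt{2D}.
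\]
Taking $\pi=\pi_{t+1}$, we obtain
\[
\phi_{t+1}\ge\Phi_{t+1}(\pi_{t+1},\nu_t)\ge\phi_t+f_t(\pi_t,\nu_t)+\frac D\eta-\Gamma\sqrt{2D}\ge\phi_t+f_t(\pi_t,\nu_t)-\frac{\eta\Gamma^2}2.
\]
Exchanging the players gives $\phi_{t+1}\le\phi_t+f_t(\pi_t,\nu_t)+\eta\Gamma^2/2$. Moreover $\phi_1=0$, and $\phi_{T+1}$ is within $\Gamma\ln A/\eta$ of the value of the summed game. Hence $\SSP\le\eta\Gamma^2T/2+\Gamma\ln A/\eta$, which is the stated bound.

(b) Let $d=\lceil H/2\rceil\lfloor\log_2A\rfloor$, so that $\frac14H\ln A\le d\le T$. The first $\lceil H/2\rceil$ actions of the first player spell a vector $u\in\{\pm1\}^d$, which the state records together with the step number. The second player has no influence. Form $d$ blocks of $n=\lfloor T/d\rfloor$ rounds, and give the remaining rounds zero cost. In a round $t$ of block $j$, every step from $\lceil H/2\rceil$ to $H$ costs $\xi_tu_j$, where the $\xi_t$ are independent uniform signs.

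The algorithm's total payoff has mean zero. The value of the summed game is at most $-\frac H2\sum_j|\sum_{t\in\text{block }j}\xi_t|$. By Khintchine's inequality, the average of $\SSP$ over the signs is at least
\[
\frac H2\,d\sqrt{n/2}\ge\frac H4\sqrt{dT}\ge\frac18\sqrt{H^3T\ln A}.\qedhere
\]
\end{proof}

\section{Discussion}
In matrix games the two static notions of regret have the same order, $\sqrt{T\ln A}$. In stochastic games they separate. The static saddle-point regret keeps the $\sqrt T$ rate, depends polynomially on the horizon, and is attained by Markov policies. The gap regret grows by a factor of order $\sqrt{\ln A}$ with each step, and under discounting this can change the exponent of $T$.

Several questions remain open. We have not found the sharp constant in front of $\ln A$, and hence not the exact exponent for a given pair $(\gamma,A)$. Our discounted lower bounds let the game grow with $T$, so they do not give the exponent of a single fixed game. We have not treated bandit feedback, or the protocol in \cite{RCBM19} where the cost changes along one continuing trajectory. Finally, we do not know whether two coordinated players can achieve gap regret $\mathrm{poly}(|\cS|,A,H)\sqrt T$ against Markov policies in polynomial time.

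\begin{thebibliography}{RCBM19}\small
\bibitem[AKSZ23]{AKSZ23} I.~Anagnostides, A.~Kalavasis, T.~Sandholm, and M.~Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. arXiv:2311.14869, 2023.
\bibitem[CYL+12]{CYL12} C.-K.~Chiang, T.~Yang, C.-J.~Lee, M.~Mahdavi, C.-J.~Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.
\bibitem[DDFG24]{DDFG24} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.
\bibitem[EKM09]{EKM09} E.~Even-Dar, S.~M.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34, 2009.
\bibitem[FGK23]{FGK23} D.~J.~Foster, N.~Golowich, and S.~M.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.
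\bibitem[FKF24]{FKF24} Z.~Fan, C.~Kroer, and G.~Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. arXiv:2410.23398, 2024.
\bibitem[FLLK22]{FLLK22} G.~Farina, C.-W.~Lee, H.~Luo, and C.~Kroer. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. arXiv:2202.00237, 2022.
\bibitem[HGPS10]{HGPS10} S.~Hoda, A.~Gilpin, J.~Pe\~na, and T.~Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Mathematics of Operations Research}, 35, 2010.
\bibitem[HK19]{HK19} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. Exploiting problem structure in optimization under uncertainty via online convex optimization. \emph{Mathematical Programming}, 177, 2019.
\bibitem[JT23]{JT23} A.~Jambulapati and K.~Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
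\bibitem[LFO24]{LFO24} M.~Liu, G.~Farina, and A.~Ozdaglar. A policy-gradient approach to solving imperfect-information games with best-iterate convergence. arXiv:2408.00751, 2024.
\bibitem[LLRZ26]{LLRZ26} J.~Liu, H.~Luo, L.~J.~Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem[LWJ22]{LWJ22} Q.~Liu, Y.~Wang, and C.~Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. In \emph{ICML}, 2022.
\bibitem[Nes07]{Nes07} Y.~Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Mathematical Programming}, 109, 2007.
\bibitem[PR24]{PR24} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.
\bibitem[RAWX19]{RAWX19} A.~Rivera Cardoso, J.~Abernethy, H.~Wang, and H.~Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019.
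\bibitem[RCBM19]{RCBM19} A.~Roy, Y.~Chen, K.~Balasubramanian, and P.~Mohapatra. Online and bandit algorithms for nonstationary stochastic saddle-point optimization. arXiv:1912.01698, 2019.
\bibitem[RS13]{RS13} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}, 2013.
\bibitem[RWX18]{RWX18} A.~Rivera Cardoso, H.~Wang, and H.~Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301, 2018.
\bibitem[Sha53]{Sha53} L.~S.~Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.
\bibitem[She17]{She17} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem[VB26]{VB26} A.~Vyas and B.~Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
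\bibitem[vS96]{vS96} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14, 1996.
\bibitem[WHL17]{WHL17} C.-Y.~Wei, Y.-T.~Hong, and C.-J.~Lu. Online reinforcement learning in stochastic games. In \emph{NeurIPS}, 2017.
\bibitem[ZN13]{ZN13} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. In \emph{NeurIPS}, 2013.
\bibitem[ZZLZ22]{ZZLZ22} M.~Zhang, P.~Zhao, H.~Luo, and Z.-H.~Zhou. No-regret learning in time-varying zero-sum games. In \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
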